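# A short proof of the dynamic regret bound for online convex optimization with a reference governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of a theorem of Nonhoff, Köhler, and Müller: online gradient descent combined with a reference governor controls a constrained linear system with a dynamic regret that is at most linear in the path length of the optimal steady states. The original proof rests on a uniform lower bound for the step size of the governor. We replace it by two elementary observations. The output of the governor travels no farther than its input, and the two can differ only when the state is away from equilibrium. No contractivity of the admissible set is used, and the constants stay bounded as the contraction factor $\lambda$ tends to one.

*Keywords:* constrained control, dynamic regret, online convex optimization, path length, reference governor

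## 1. Introduction

In online convex optimization (OCO), each decision is made before its cost function is known (Zinkevich, 2003). When the decisions are inputs of a dynamical system, performance is commonly measured by dynamic regret, and one seeks a bound proportional to the path length, i.e., the total distance traveled by the optimizers; compare, e.g., Li et al. (2019).

Nonhoff et al. (2023, Theorem 10) obtain such a bound under state and input constraints by passing the iterates of online gradient descent through a reference governor (RG). The core of their proof is that the governor always covers a fixed fraction $\epsilon>0$ of the distance to its target. This is shown using a $\lambda$-contractive admissible set, a second, tightened admissible set, and candidate solutions constructed in two cases. It yields a recursion for the tracking error of the governor, from which the governor's path length is then estimated. The streamlined treatment by Nonhoff et al. (2026), which adds disturbances, follows the same steps. For nonlinear systems, Nonhoff et al. (2024) bound the closed-loop regret by the regret and the path length of a general OCO algorithm.¹

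A related line of work proves finite-time convergence of reference governors for a constant target; compare Gilbert and Kolmanovsky (1999) and Garone et al. (2017). The usual argument, found for instance in Castroviejo-Fernandez et al. (2024, Proposition 5), is qualitative. The applied reference moves monotonically along a segment and therefore converges. The state then settles, and near a strictly admissible equilibrium the governor cannot be blocked.

In this work, we show that a quantitative form of this argument, valid for moving targets, makes the lower bound on the step size unnecessary. Monotonicity is replaced by a telescoping triangle inequality, of the kind used for lazy server algorithms (Manasse et al., 1990). The absence of blocking becomes a pointwise bound on the lag of the governor. These two facts form Lemma 7, which is our contribution. The remaining steps are standard and also appear in Nonhoff et al. (2023): recursive feasibility, the tracking estimate for gradient descent (Mokhtari et al., 2016), the convolution bound for a stable linear system, and a Lipschitz estimate.

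Sections 2 and 3 recall the problem and the controller, and Section 4 proves the regret bound. Section 5 gives an example in which the step size degenerates while the regret does not. Section 6 concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. Interior, convex hull, and diameter are denoted by $\operatorname{int}$, $\operatorname{conv}$, and $\operatorname{diam}$. The Euclidean projection onto a nonempty closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$.

¹ As we recall it, that analysis avoids contractive sets by proving progress of the governor on average over a time window. We have not been able to check this against the full text, and we claim no priority for the case $\lambda=1$ below.

## 2. Setting

Following Nonhoff et al. (2023), the system and its constraints are

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=C_0x_t+D_0u_t\in\mathcal Y,\tag{1}$$

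with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $t=0,1,\dots$

**Assumption 1.** There is a gain $K$ for which $A_K:=A+BK$ satisfies $\rho(A_K)<1$.

**Assumption 2.** The set $\mathcal Y\subseteq\mathbb R^p$ is a compact convex neighborhood of the origin.

Fix such a gain, write $u_t=v_t+Kx_t$, and let

$$S_K:=(I-A_K)^{-1}B,\qquad C:=C_0+D_0K,\qquad H:=CS_K+D_0.$$

A constant reference $v$ has the steady state $S_Kv$, which satisfies the constraints exactly when $v\in\mathcal S_v:=\{v:Hv\in\mathcal Y\}$. Because $A_KS_K+B=S_K$, the error $e_t:=x_t-S_Kv_t$ obeys

$$e_t=A_Ke_{t-1}-S_K(v_t-v_{t-1}),\qquad y_t=Hv_t+Ce_t.\tag{2}$$

The cost function $L_t(u,x)$ is revealed after $u_t$ has been applied.

**Assumption 3.** There are $l_L,\alpha_v,l_v>0$ with the following properties for every $t$. The function $L_t$ is $l_L$-Lipschitz on $\mathcal Z:=\{(u,x):C_0x+D_0u\in\mathcal Y\}$. On $\mathcal S_v$, the steady-state cost $L_t^s(v):=L_t(v+KS_Kv,S_Kv)$ is $\alpha_v$-strongly convex and has an $l_v$-Lipschitz gradient.

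Fix a nonempty compact convex set $\bar{\mathcal S}_v\subseteq\operatorname{int}\mathcal S_v$. Let $\eta_t$ be the minimizer of $L_t^s$ over $\bar{\mathcal S}_v$, and let $\theta_t:=S_K\eta_t$. The dynamic regret is

$$\mathcal R:=\sum_{t=0}^T\big(L_t(u_t,x_t)-L_t^s(\eta_t)\big).\tag{3}$$

## 3. OCO-based control using a reference governor

### 3.1 Design of the reference governor

For $\rho(A_K)<\lambda\le1$, the governor uses the closed set

$$\mathcal O_\infty^\lambda:=\big\{(v,e):\ Hv+C(A_K/\lambda)^ke\in\mathcal Y\ \text{ for all }k\ge0\big\}.\tag{4}$$

For $\lambda<1$, this is the set of Nonhoff et al. (2023). For $\lambda=1$, it is the ordinary maximal output admissible set of Gilbert and Tan (1991). We need only two familiar properties of it.

**Lemma 4.** *Under Assumptions 1 and 2, the following hold.*

*(i) If $v\in\mathcal S_v$ and $(v,e)\in\mathcal O_\infty^\lambda$, then $(v,A_Ke)\in\mathcal O_\infty^\lambda$.*

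*(ii) For each compact $\mathcal V\subseteq\operatorname{int}\mathcal S_v$, there is $\delta>0$ such that $(v,e)\in\mathcal O_\infty^\lambda$ whenever $v\in\mathcal V$ and $\|e\|\le\delta$.*

*Proof.* (i) For every $k\ge0$, convexity of $\mathcal Y$ gives

$$Hv+C(A_K/\lambda)^kA_Ke=\lambda\big(Hv+C(A_K/\lambda)^{k+1}e\big)+(1-\lambda)Hv\in\mathcal Y.$$

(ii) By compactness, $s^{-1}\mathcal V\subseteq\mathcal S_v$ for some $s\in(0,1)$, so $H\mathcal V\subseteq s\mathcal Y$. Since $\rho(A_K)<\lambda$, the number $N:=\sup_k\|C(A_K/\lambda)^k\|$ is finite. Choose $\delta>0$ such that $(1-s)\mathcal Y$ contains all vectors of norm at most $\delta N$. Then each output in (4) lies in $s\mathcal Y+(1-s)\mathcal Y=\mathcal Y$. $\square$

### 3.2 OCO-RG scheme

We analyze the controller of Nonhoff et al. (2023) without modification.

> **Algorithm 1.** Fix $0<\gamma\le 2/(\alpha_v+l_v)$ and an initial reference $v_0=r_0$.
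>
> **OCO** ($t\ge1$): Compute
> $$r_t=\Pi_{\bar{\mathcal S}_v}\big(r_{t-1}-\gamma\nabla L^s_{t-1}(r_{t-1})\big).\tag{5}$$
>
> **RG** ($t\ge1$): Set
> $$v_t=v_{t-1}+\alpha_t(r_t-v_{t-1}),\tag{6}$$
> with the largest $\alpha_t\in[0,1]$ for which $(v_t,x_t-S_Kv_t)\in\mathcal O_\infty^\lambda$.
>
> **Control input** ($t\ge0$): Apply $u_t=v_t+Kx_t$.

**Assumption 5.** We have $r_0\in\operatorname{int}\mathcal S_v$ and $(r_0,x_0-S_Kr_0)\in\mathcal O_\infty^\lambda$.

The corresponding assumption of Nonhoff et al. (2023) is printed with $r_0\in\mathcal S_v$. Their proof uses $r_0\in\bar{\mathcal S}_v$, which is also what Nonhoff et al. (2026) assume. Assumption 5 includes this case. If $r_0$ lies on the boundary of $\mathcal S_v$, the regret bound can fail; see Section 5.

From now on, let $\mathcal V:=\operatorname{conv}(\bar{\mathcal S}_v\cup\{r_0\})$, a compact convex subset of $\operatorname{int}\mathcal S_v$. Take $\delta$ from Lemma 4(ii) and put $\mu:=(\operatorname{diam}\mathcal V)/\delta$.

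## 4. Theoretical analysis

We begin by checking that the controller is well defined and safe.

**Lemma 6.** *Under Assumptions 1–3 and 5, $\alpha_t$ exists for all $t\ge1$, and $r_t,v_t\in\mathcal V$ and $y_t\in\mathcal Y$ for all $t\ge0$.*

*Proof.* By (5) and the definition of $\mathcal V$, all $r_t$ lie in $\mathcal V$. We show by induction that $v_t\in\mathcal V$ and $(v_t,e_t)\in\mathcal O_\infty^\lambda$. This is true at $t=0$. If it is true at $t-1$, then the step size $0$ is feasible at time $t$, by (2) and Lemma 4(i). The feasible step sizes form a closed subset of $[0,1]$, so a largest one exists, and $v_t\in\mathcal V$ by convexity. Finally, $k=0$ in (4) gives $y_t\in\mathcal Y$. $\square$

The next lemma takes the place of the lower bound on $\alpha_t$.

**Lemma 7.** *Under Assumptions 1–3 and 5, for all $T\ge0$ and $t\ge0$,*

$$\sum_{j=1}^T\|v_j-v_{j-1}\|\le\sum_{j=1}^T\|r_j-r_{j-1}\|,\tag{7}$$

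$$\|r_t-v_t\|\le\mu\|e_t\|.\tag{8}$$

*Proof.* Since $v_j$ lies on the segment from $v_{j-1}$ to $r_j$,

$$\begin{aligned}\|v_j-v_{j-1}\|&=\|r_j-v_{j-1}\|-\|r_j-v_j\|\\&\le\|r_j-r_{j-1}\|+\|r_{j-1}-v_{j-1}\|-\|r_j-v_j\|.\end{aligned}$$

Summing over $j$ and using $v_0=r_0$ gives (7).

For (8), we may suppose $v_t\ne r_t$, so that $t\ge1$ and $\alpha_t<1$. Then $\|e_t\|\ge\delta$. Otherwise, a slightly larger step would give a point $v\in\mathcal V$ with $\|x_t-S_Kv\|<\delta$, which is feasible by Lemma 4(ii), contrary to the maximality of $\alpha_t$. Hence $\|r_t-v_t\|\le\operatorname{diam}\mathcal V=\mu\delta\le\mu\|e_t\|$. $\square$

Like the earlier proofs, we use the textbook contraction property of a projected gradient step (Nesterov, 2018, Theorem 2.2.14). Under Assumption 3 and for $0<\gamma\le2/(\alpha_v+l_v)$, it states that the iterates (5) satisfy²

$$\|r_t-\eta_{t-1}\|\le\kappa\|r_{t-1}-\eta_{t-1}\|,\qquad\kappa:=1-\gamma\alpha_v\in[0,1).\tag{9}$$

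² Regularity on $\mathcal S_v$ suffices for this. If $f=L^s_{t-1}$ is twice continuously differentiable, the symmetric matrix $I-\gamma\nabla^2f$ has its eigenvalues in $[1-\gamma l_v,1-\gamma\alpha_v]\subseteq[-\kappa,\kappa]$. Thus $r\mapsto r-\gamma\nabla f(r)$ is $\kappa$-Lipschitz on $\mathcal V$. The same holds for general $f$, because mollification preserves $\alpha_v$ and $l_v$ near $\mathcal V$ and the mollified gradients converge to $\nabla f$. The projection is nonexpansive, and $\eta_{t-1}$ is a fixed point of the update (5) by optimality. This gives (9).

**Theorem 8** (Nonhoff et al., 2023, Theorem 10, for $\lambda<1$). *Suppose that Assumptions 1–3 and 5 hold and that $\rho(A_K)<\lambda\le1$. Then, for every $T\ge0$, Algorithm 1 satisfies*

$$\mathcal R\le K_{0,\theta}\|x_0-\theta_0\|+K_{0,\eta}\|v_0-\eta_0\|+K_\eta\sum_{t=1}^T\|\eta_t-\eta_{t-1}\|.\tag{10}$$

*The constants $K_{0,\theta},K_{0,\eta},K_\eta>0$ do not depend on $T$ or $x_0$. They depend on the costs only through $l_L$ and $\kappa$, and they are the same for all $r_0\in\bar{\mathcal S}_v$.*

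*Proof.* We bound $\mathcal R$ in terms of

$$E:=\sum_{t=0}^T\|e_t\|\qquad\text{and}\qquad G:=\sum_{t=0}^T\|r_t-\eta_t\|,$$

then $E$ in terms of $G$, and finally $G$ in terms of the path length.

Let $M$ be the linear map $(v,e)\mapsto(v+K(S_Kv+e),\,S_Kv+e)$, and let $\ell:=l_L\|M\|$. The $t$-th summand of (3) is $L_t(M(v_t,e_t))-L_t(M(\eta_t,0))$. Both arguments lie in $\mathcal Z$, by Lemma 6 and because $\eta_t\in\mathcal S_v$. Lipschitz continuity and (8) give

$$\mathcal R\le\ell\sum_{t=0}^T\big(\|e_t\|+\|v_t-r_t\|+\|r_t-\eta_t\|\big)\le\ell(1+\mu)E+\ell G.\tag{11}$$

By (2), $e_t=A_K^te_0-\sum_{j=1}^tA_K^{t-j}S_K(v_j-v_{j-1})$. By (9) and the triangle inequality, $\|r_j-r_{j-1}\|\le2\|r_{j-1}-\eta_{j-1}\|$, so the right-hand side of (7) is at most $2G$. With $c:=\sum_{k\ge0}\|A_K^k\|<\infty$, it follows that

$$E\le c\|e_0\|+c\|S_K\|\sum_{j=1}^T\|v_j-v_{j-1}\|\le c\|e_0\|+2c\|S_K\|G.\tag{12}$$

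Again by (9), $\|r_t-\eta_t\|\le\kappa\|r_{t-1}-\eta_{t-1}\|+\|\eta_t-\eta_{t-1}\|$. Summing over $t=1,\dots,T$ and using $r_0=v_0$ yields

$$(1-\kappa)G\le\|v_0-\eta_0\|+\sum_{t=1}^T\|\eta_t-\eta_{t-1}\|.\tag{13}$$

Since $\|e_0\|\le\|x_0-\theta_0\|+\|S_K\|\|v_0-\eta_0\|$, inequalities (11)–(13) give (10) with

$$K_{0,\theta}=\ell(1+\mu)c,\qquad K_\eta=\frac{\ell+2\|S_K\|K_{0,\theta}}{1-\kappa},\qquad K_{0,\eta}=K_\eta+\|S_K\|K_{0,\theta}.\qquad\square$$

The parameter $\lambda$ enters these constants only through $\delta$. The number $N$ in the proof of Lemma 4 is nonincreasing in $\lambda$, so the constants obtained for one value $\lambda_0$ are valid for all $\lambda\in[\lambda_0,1]$. In contrast, the constant $K_\eta$ in the original proof grows like $1/\epsilon$, where $\epsilon$ is the lower bound on $\alpha_t$ and contains the factor $1-\lambda$.

## 5. Numerical example

The following example can be computed by hand. It shows that the degeneration of $\epsilon$ cannot be repaired by a sharper estimate of $\alpha_t$. Let

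$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad K=0,$$

with the constraints $|u_t|\le4$ and $|u_t-x_t^{(2)}|\le1$, where superscripts denote components. Then $S_K=(1,1)^\top$, $\mathcal S_v=[-4,4]$, and

$$\mathcal O_\infty^\lambda=\{(v,e):|v|\le4,\ |e^{(1)}|\le\lambda,\ |e^{(2)}|\le1\}.$$

Take $\bar{\mathcal S}_v=[-3,3]$, $L_t(u,x)=\frac12(u-3)^2$, $\gamma=1$, $x_0=0$, and $r_0=0$. With the convention $v_{-1}=0$, we have $r_t=3$ and $v_t=\min\{3,\,v_{t-1}+\lambda,\,v_{t-2}+1\}$ for $t\ge1$. For $\lambda\in[\frac12,1]$, this gives

$$(v_0,v_1,v_2,\dots)=(0,\ \lambda,\ 1,\ 1+\lambda,\ 2,\ 2+\lambda,\ 3,\ 3,\dots).$$

Consequently, for $T\ge5$,

$$\alpha_2=\frac{1-\lambda}{3-\lambda},\qquad\mathcal R=14-6\lambda+\tfrac32\lambda^2.$$

As $\lambda$ increases to one, the smallest step size tends to zero while the regret decreases. At $\lambda=1$, the governor stands still at $t=2$, and Theorem 8 still applies.

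To see why Assumption 5 excludes the boundary of $\mathcal S_v$, consider $x_{t+1}=2x_t+u_t$ with $|u_t|\le1$ and $K=-2$. Here $S_K=1$ and $\mathcal S_v=[-1,1]$. Let $L_t(u,x)=u^2$, $\bar{\mathcal S}_v=[-\frac12,\frac12]$, and $x_0=r_0=1$, so that $(r_0,e_0)=(1,0)\in\mathcal O_\infty^\lambda$. When $x_t=1$, the constraint $u_t=v_t-2\ge-1$ and the bound $v_t\le1$ force $v_t=1$, and hence $x_{t+1}=1$. Thus $\mathcal R=T+1$, although $\eta_t=0$ for all $t$.

## 6. Conclusion

We proved the dynamic regret bound for the OCO-RG scheme without any estimate of the governor's rate of progress. The segment structure of the update bounds the path length of the applied reference, and stability turns this into a bound on the accumulated error. Maximality of the step then lets this error bound the lag of the governor. Beyond recursive feasibility and constraint satisfaction, the admissible set only has to contain a uniform neighborhood of the relevant equilibria.
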